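\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\n}[1]{\|#1\|}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}

\title{\textbf{Adaptive Gradient Descent without Cocoercivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Malitsky and Mishchenko that
  adaptive gradient descent converges, at the rate $\cO(1/k)$, on convex
  problems with a locally Lipschitz gradient. The algorithm, the averaging
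  weights and the constant are unchanged. The key observation is that the
  squared distances between consecutive iterates have a finite sum. This
  comes from the same summation as the rate, and convergence of the iterates
  then takes a few lines, with no cocoercivity inequality, no Opial-type
  lemma and no case analysis. As an illustration, we show that the iterates
  converge for every differentiable convex function that has a minimizer.
\end{abstract}

\section{Introduction}
A gradient method that chooses its own stepsize is easy to use, and one would
like its analysis to be as easy to teach. For the adaptive gradient descent
(AdGD) of Malitsky and Mishchenko~\cite{MM20}, the rate does have a short
proof. Convergence of the iterates has required a separate and longer
argument. The aim of this note is to obtain both from one computation.

We study the problem
\begin{equation}\label{main}
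  \min_{x\in\R^d}\ f(x)
\end{equation}
for a convex differentiable $f\colon\R^d\to\R$ that attains its minimum
value $f_*$. AdGD is the iteration $x^{k+1}=x^k-\la_k\nabla f(x^k)$ with
$\la_k$ computed from the last two gradients, see Algorithm~\ref{alg:main}.
The main theorem of~\cite{MM20} says that if $\nabla f$ is locally Lipschitz,
then $(x^k)$ converges to a solution and an explicit average of the iterates
has objective gap $\cO(1/k)$. Its proof has four ingredients:
\begin{enumerate}
  \itemsep0em
  \item A Lyapunov inequality, derived with the Cauchy--Schwarz and Young
  inequalities, which gives boundedness and the rate.
  \item The cocoercivity inequality, for a local Lipschitz constant $L$ of
  $\nabla f$:
  \begin{equation}\label{eq:coco}
    f(y)-f(x)-\lr{\nabla f(x),y-x}\ge\frac1{2L}\n{\nabla f(y)-\nabla f(x)}^2.
  \end{equation}
  \item A second Lyapunov inequality, strengthened by~\eqref{eq:coco}, which
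  gives $\nabla f(x^k)\to0$.
  \item A variant of Opial's lemma, which shows that any two cluster points
  coincide.
\end{enumerate}
We will see that a sharper form of the first makes the other three
unnecessary.

\subsection{Related work}
The closest work is the follow-up paper~\cite{MM24} by the same authors,
which contains the simplest earlier analysis that we know. Its Section~2.1
bounds $\n{x^{k+1}-x^k}^2$ without the Cauchy--Schwarz inequality. Our
estimate~\eqref{eq:step} is that bound, and the credit for it is theirs. They
spend the gain on larger stepsizes, and prove convergence of the iterates
through ingredients 2--4 again. Kagawa and Yamashita~\cite{KY26} also use
ingredients 2 and~3 to show that cluster points are optimal. This route
needs some care: \eqref{eq:coco} can fail for a function that is convex and
$L$-smooth only on a convex subset of $\R^d$~\cite{Drori}, so $L$ should be
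taken on an enlarged set, as in~\cite[Fact~2.2]{OLLTP24}.

Latafat, Themelis, Stella and Patrinos~\cite[Theorem~2.3]{LTSP23} take
another route, which covers proximal steps as well. They show that an optimal
cluster point exists, then that it is unique, and then treat bounded and
unbounded stepsizes separately. This line of work continues with larger
stepsizes~\cite{LTP23} and locally H\"older gradients~\cite{OLLTP24}. The
surplus term on which we rely can also be read off from the general
inequalities in~\cite[Theorem~2.3]{LTP23} and~\cite[Lemma~3.3]{OLLTP24}, but
the stepsize rules studied there allow its coefficient to vanish.

The way we finish the proof is classical. It is the quasi-Fej\'er argument,
which goes back to Ermol'ev~\cite{Ermolev} and is standard for subgradient
and line search methods~\cite{CL93,BGIS95}. We write it out in full.

\paragraph{Contribution.}
We observe that the original AdGD satisfies
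\begin{equation}\label{eq:summable}
  \sum_{k}\n{x^{k+1}-x^k}^2<\infty,
\end{equation}
so that the classical argument applies to it. This gives a self-contained
proof of all of \cite[Theorem~1]{MM20}. It uses only convexity, two
expansions of a square, and the existence of a cluster point of a bounded
sequence. Local smoothness enters once, to keep the stepsizes away from zero.
In Section~\ref{subs:diff} we show that convergence holds even without it,
which to our knowledge is new.

\paragraph{Discussion.}
For line search methods, \eqref{eq:summable} is usually deduced from a
sufficient decrease of $f$ and an upper bound on the stepsizes. AdGD
guarantees neither. Nor is \eqref{eq:summable} visible in the Lyapunov
inequality of~\cite{MM20}, which has $\frac12\n{x^{k+1}-x^k}^2$ on the left
and $\frac12\n{x^k-x^{k-1}}^2$ on the right, so that these terms cancel in
the sum. However, that inequality stays true when the coefficient on the left
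is raised from $\frac12$ to $1$. Half of each term then survives the
summation, while the rest of the bound is untouched.

\section{Main part}
\subsection{The method}
We call $\nabla f$ \emph{locally Lipschitz} if it is Lipschitz on every
bounded set. Algorithm~\ref{alg:main} is the method of~\cite{MM20}, and we
keep its conventions. When $\nabla f(x^k)=\nabla f(x^{k-1})$, the second
entry of the minimum is $+\infty$. If this happens for $k=1$, then $\la_1$ is
an arbitrary positive number. Thus all stepsizes are positive and finite.

\begin{algorithm}[ht]
  \caption{Adaptive gradient descent~\cite{MM20}}
  \label{alg:main}
  \begin{algorithmic}[1]
    \STATE \textbf{Input:} $x^0\in\R^d$, $\la_0>0$, $\theta_0=+\infty$
    \STATE $x^1=x^0-\la_0\nabla f(x^0)$
    \FOR{$k=1,2,\dots$}
    \STATE $\la_k=\min\Bigl\{\sqrt{1+\theta_{k-1}}\,\la_{k-1},\
      \frac{\n{x^k-x^{k-1}}}{2\n{\nabla f(x^k)-\nabla f(x^{k-1})}}\Bigr\}$
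    \STATE $x^{k+1}=x^k-\la_k\nabla f(x^k)$
    \STATE $\theta_k=\la_k/\la_{k-1}$
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

Write
\[
  g^k=\nabla f(x^k),\qquad \delta_k=f(x^k)-f_*\ge0,\qquad
  s_k=\n{x^{k+1}-x^k}^2=\la_k^2\n{g^k}^2.
\]
Squaring the first bound on $\la_{k+1}$ and the second bound on $\la_k$, we
get for $k\ge1$
\begin{equation}\label{eq:rules}
  w_k:=\la_k(1+\theta_k)-\la_{k+1}\theta_{k+1}\ge0,
  \qquad
  \la_k^2\n{g^k-g^{k-1}}^2\le\tfrac14s_{k-1}.
\end{equation}

\subsection{Analysis without cocoercivity}
We need two estimates. The first is the textbook bound for a gradient step,
and the second, due to~\cite{MM24}, controls its error term.

\begin{lemma}\label{lemma:two}
  Let $f$ be convex and differentiable. For every solution $x^*$
  of~\eqref{main} and every $k\ge1$, the iterates of
  Algorithm~\ref{alg:main} satisfy
  \begin{gather}
    \n{x^{k+1}-x^*}^2+2\la_k\delta_k\le\n{x^k-x^*}^2+s_k,\label{eq:dist}\\
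    s_k\le\tfrac14s_{k-1}+\la_k\theta_k(\delta_{k-1}-\delta_k).\label{eq:step}
  \end{gather}
\end{lemma}

\begin{proof}
  By convexity $\delta_k\le\lr{g^k,x^k-x^*}$, so \eqref{eq:dist} follows from
  \[
    \n{x^{k+1}-x^*}^2=\n{x^k-x^*}^2-2\la_k\lr{g^k,x^k-x^*}+s_k.
  \]
  Since $x^{k-1}-x^k=\la_{k-1}g^{k-1}$, convexity at $x^k$ and at $x^{k-1}$
  gives
  \[
    \lr{g^k,g^{k-1}}\le\frac{\delta_{k-1}-\delta_k}{\la_{k-1}}
    \le\n{g^{k-1}}^2.
  \]
  Therefore
  \[
    \n{g^k}^2-\n{g^k-g^{k-1}}^2=2\lr{g^k,g^{k-1}}-\n{g^{k-1}}^2
    \le\frac{\delta_{k-1}-\delta_k}{\la_{k-1}}.
  \]
  Multiplying by $\la_k^2$ and using~\eqref{eq:rules}, we
  obtain~\eqref{eq:step}.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{MM20}}]\label{th:main}
  Let $f\colon\R^d\to\R$ be convex and let $\nabla f$ be locally Lipschitz.
  Then the iterates of Algorithm~\ref{alg:main} converge to a solution
  of~\eqref{main}. Moreover, for every solution $x^*$ and every $k\ge1$,
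  \[
    f(\hat x^k)-f_*\le\frac{D}{2S_k}=\cO\Bigl(\frac1k\Bigr),
  \]
  where, with $w_i$ as in~\eqref{eq:rules},
  \begin{align*}
    \hat x^k&=\frac1{S_k}\Bigl(\la_k(1+\theta_k)x^k
      +\sum_{i=1}^{k-1}w_ix^i\Bigr),\\
    S_k&=\la_k(1+\theta_k)+\sum_{i=1}^{k-1}w_i
      =\sum_{i=1}^k\la_i+\la_1\theta_1,\\
    D&=\n{x^1-x^*}^2+\tfrac12\n{x^1-x^0}^2+2\la_1\theta_1(f(x^0)-f_*).
  \end{align*}
\end{theorem}

\begin{proof}
  \textit{(Rate.)} Add twice~\eqref{eq:step} to~\eqref{eq:dist}:
  \[
    \n{x^{k+1}-x^*}^2+s_k+2\la_k(1+\theta_k)\delta_k
    \le\n{x^k-x^*}^2+\tfrac12s_{k-1}+2\la_k\theta_k\delta_{k-1}.
  \]
  Summing over the iterations $1,\dots,k$ and dropping $\frac12s_k$ from the
  left, we get
  \begin{equation}\label{eq:sum}
    \n{x^{k+1}-x^*}^2+\frac12\sum_{i=1}^ks_i
    +2\Bigl(\la_k(1+\theta_k)\delta_k+\sum_{i=1}^{k-1}w_i\delta_i\Bigr)\le D.
  \end{equation}
  The three terms on the left are nonnegative, so each is at most $D$. The
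  first shows that $(x^k)$ is bounded. The second shows that
  $\sum_{i\ge1}s_i\le2D$. The third gives $2S_k(f(\hat x^k)-f_*)\le D$, by
  Jensen's inequality.

  Let $L>0$ be a Lipschitz constant of $\nabla f$ on the bounded set
  $\{x^0,x^1,\dots\}$. The stepsize rule gives
  $\la_k\ge\min\{\la_{k-1},\frac1{2L}\}$ for $k\ge2$. Hence
  $\la_k\ge\la_{\min}:=\min\{\la_1,\frac1{2L}\}$ for all $k\ge1$, and
  $S_k\ge k\la_{\min}$.

  \smallskip
  \textit{(Convergence.)} Summing~\eqref{eq:dist} alone gives, for every
  solution $x^*$ and all $k>n\ge1$,
  \begin{equation}\label{eq:tail}
    \n{x^k-x^*}^2+2\sum_{i=n}^{k-1}\la_i\delta_i
    \le\n{x^n-x^*}^2+\sum_{i\ge n}s_i.
  \end{equation}
  With $n=1$ we see that $\sum_i\la_i\delta_i<\infty$, so $\delta_k\to0$
  because $\la_k\ge\la_{\min}$. Let $\bar x$ be a cluster point of the
  bounded sequence $(x^k)$. It is a solution by continuity of $f$, so we may
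  put $x^*=\bar x$ in~\eqref{eq:tail}. Given $\varepsilon>0$, choose $n$ with
  $\n{x^n-\bar x}^2+\sum_{i\ge n}s_i<\varepsilon$. Then
  $\n{x^k-\bar x}^2<\varepsilon$ for all $k>n$.
\end{proof}

Unless $g^1=g^0$, in which case $\la_1$ is arbitrary, we have
$\la_1\ge\frac1{2L}$. We then also recover the explicit bound
$f(\hat x^k)-f_*\le DL/k$ of~\cite{MM20}.

The proof shows in passing that the objective gaps are summable, a property
that was recently obtained for a different family of adaptive
rules~\cite{TRAP}. So the special weights $w_i$ matter only for the constant.

\begin{corollary}
  In the setting of Theorem~\ref{th:main},
  \[
    f\Bigl(\frac1k\sum_{i=1}^kx^i\Bigr)-f_*\le\frac{3D}{2\la_{\min}k}
    \qquad\text{and}\qquad
    \min_{1\le i\le k}f(x^i)-f_*=o\Bigl(\frac1k\Bigr).
  \]
\end{corollary}

\begin{proof}
  For $n=1$ the right-hand side of~\eqref{eq:tail} is at most $3D$, so
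  $2\la_{\min}\sum_{i\ge1}\delta_i\le3D$. The first claim follows by Jensen's
  inequality, and the second from
  $\frac k2\min_{1\le i\le k}\delta_i\le\sum_{i>k/2}\delta_i\to0$.
\end{proof}

\subsection{\texorpdfstring{$f$}{f} is merely differentiable}\label{subs:diff}
The convergence argument used the lower bound on the stepsizes only to find
an optimal cluster point. Property~\eqref{eq:summable} yields such a point
with no Lipschitz or H\"older condition. Here we use one standard fact: a
differentiable convex function on $\R^d$ has a continuous
gradient~\cite[Corollary~25.5.1]{Rockafellar}.

\begin{theorem}\label{th:diff}
  Let $f\colon\R^d\to\R$ be convex and differentiable, and let \eqref{main}
  have a solution. Then the iterates of Algorithm~\ref{alg:main} converge to
  a solution.
\end{theorem}

\begin{proof}
  Inequalities~\eqref{eq:sum} and~\eqref{eq:tail} were derived without local
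  smoothness. So $(x^k)$ is bounded, $\sum_ks_k<\infty$, and, as before,
  $(x^k)$ converges to any cluster point that is a solution. Since $\nabla f$
  is continuous, such a point exists if $\liminf_k\n{g^k}=0$.

  Suppose instead that $\n{g^k}\ge c>0$ for all large $k$. As $s_k\to0$ and
  $\nabla f$ is uniformly continuous on bounded sets, $g^k-g^{k-1}\to0$.
  Hence for all large $k$
  \[
    \theta_k=\min\Bigl\{\sqrt{1+\theta_{k-1}},\
    \frac{\n{g^{k-1}}}{2\n{g^k-g^{k-1}}}\Bigr\}\ge1.
  \]
  Thus $(\la_k)$ is eventually nondecreasing, which contradicts
  $c^2\la_k^2\le s_k\to0$.
\end{proof}

\section{Perspectives}
We close with two settings where convergence is known but our argument does
not apply as it stands.
\begin{enumerate}
  \item \textbf{Larger stepsizes.} If the factor $\frac12$ in the stepsize
  rule is replaced by $\gamma$, then $\frac14$ in~\eqref{eq:step} becomes
  $\gamma^2$, and the sum of the $s_i$ in~\eqref{eq:sum} gets the coefficient
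  $1-2\gamma^2$. The proofs therefore work, with other constants, for all
  $0<\gamma<1/\sqrt2$. At the value $\gamma=1/\sqrt2$ proposed in~\cite{MM24}
  the surplus vanishes, and we do not know an equally short proof.

  \item \textbf{Proximal steps.} Lemma~\ref{lemma:two} uses that $x^{k+1}-x^k$
  is a multiple of $\nabla f(x^k)$. It would be interesting to see how much
  the proximal analyses of~\cite{LTSP23,MM24,OLLTP24} shorten if a little of
  the stepsize is given up in exchange for~\eqref{eq:summable}.
\end{enumerate}

\end{document}
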